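# A Dichotomy for Approximating Binary Min-CSPs with Metric Weights and Unary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study *Metric Min-CSP*$(\Gamma)$, a common generalization of Weighted Metric Clustering and of binary Min-CSPs on complete instances. The language $\Gamma$ is a fixed finite set of non-negative $k\times k$ matrices. Given a metric $d$, a matrix $f_{uv}\in\Gamma$ for every pair of points, and arbitrary non-negative unary costs $g_u$, the goal is to minimize $\sum_u g_u(x_u)+\sum_{u\ne v}d_{uv}f_{uv}(x_u,x_v)$.

We classify all languages, for every $k$. If $\Gamma$ contains no *obstruction*, a finite pattern whose presence is decidable, then the problem has a deterministic quasi-polynomial-time approximation scheme (QPTAS). Otherwise it has no QPTAS, unless SAT has randomized subexponential-time algorithms. Under the Exponential Time Hypothesis, quasi-polynomial time is necessary for some languages without an obstruction.

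## 1 Introduction

Fix $k\ge2$ and a finite set $\Gamma$ of non-negative rational $k\times k$ matrices that is closed under transposition. An instance of Metric Min-CSP$(\Gamma)$ consists of:

- a metric space $(V,d)$ on $n$ points, in which zero distances are allowed;
- a matrix $f_{uv}=f_{vu}^{\top}\in\Gamma$ for all $u\ne v$;
- unary costs $g_u\colon[k]\to\mathbb Q_{\ge0}\cup\{\infty\}$.

We look for a labeling $x\colon V\to[k]$ that minimizes
$$\mathrm{cost}(x)=\sum_{u\in V}g_u(x_u)+\sum_{u\ne v}d_{uv}\,f_{uv}(x_u,x_v).\tag{$\star$}$$
The second sum is over ordered pairs. Infinite unary costs restrict a point to a list of labels. Different choices of $\Gamma$ give problems of quite different kinds.

**Weighted Metric Clustering [Avdiukhin, Chatziafratis, Makarychev, and Yaroslavtsev, 2024]** Here $\Gamma=\{A\}$ for a single symmetric matrix $A$, and there are no unary costs. Metric Min-Uncut and Min-$k$-Sum are special cases.

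**Correlation Clustering and Block Models** Let $\Gamma$ consist of the identity matrix and its complement. This is correlation clustering with $k$ clusters, where a disagreement costs the distance between the two points. More generally, the matrices $f(i,j)=|a-A_{ij}|$, with $a$ ranging over a finite set, express fitting a block model $A$ to observed values.

**Min-2-SAT and Unique Games** Every pair of points carries a clause or a permutation constraint. With the uniform metric, these are the complete instances of the two problems.

**Sparse Problems** If $\Gamma$ contains the zero matrix, an instance can switch off any pairs it likes. Then $(\star)$ expresses problems on arbitrary graphs. Some are easy, such as minimum $s$–$t$ cut, and some are hard to approximate, such as Min-Uncut.

A general language mixes these behaviors. It can act like a sparse graph problem on some labels and like a dense clustering problem on others, even at the same point.

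## 2 Previous Work and Our Results

**Metric weights.** Polynomial-time approximation schemes (PTASs) for Min-Uncut and Min-$k$-Sum are due to Indyk [1999] and de la Vega, Karpinski, Kenyon, and Rabani [2003]. Karthik et al. [2026] gave a much faster scheme for Min-$k$-Sum. Our starting point is the theorem of Avdiukhin et al. [2024] that Weighted Metric Clustering has a PTAS for every $A$. They view their problem as a Min-CSP in which all pairs have the same payoff. Their analysis bounds the cost of a point by its distances to cluster centers, and it relies on this uniformity.

**Complete instances.** Giotis and Guruswami [2006] gave a PTAS for correlation clustering with $k$ clusters. Karpinski and Schudy [2009] gave PTASs for the dense Min-CSPs that they call fragile or rigid. Anand, Lee, and Sharma [2025] began a systematic study of complete Min-CSPs, with an $O(1)$-approximation for Min-2-SAT. Chae, Fan, Lee, and Lee [2026] improved this to a QPTAS and nearly settled symmetric Boolean predicates of every arity. Their results concern unweighted Boolean instances.

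**Dichotomies.** On unrestricted instances, exact optimization was classified by Kolmogorov and Živný [2013] when all unary costs are allowed, and by Thapper and Živný [2016] for all finite-valued languages. For satisfiability on complete instances with lists, Feder and Hell [2006] proved a dichotomy between quasi-polynomial time and NP-completeness. We know of no earlier classification of languages by approximability, over all finite domains, for metric weights.

### 2.1 Main Result

We ask:

*For which constraint languages do metric weights give an approximation scheme?*

A *label pair* is an ordered pair $I=(i,i')$ of distinct labels, and $\bar I=(i',i)$ is its reverse. Two label pairs $I=(i,i')$ and $J=(j,j')$ define a $2\times2$ *block*. Put
$$\Delta_f(I,J)=f(i,j)+f(i',j')-f(i,j')-f(i',j).$$
The block $(I,J)$ is

- *free* if some $f\in\Gamma$ vanishes on all four of its entries;
- *attractive* if $\Delta_f(I,J)<0$ for some $f\in\Gamma$;
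- *repulsive* if $\Delta_f(I,J)>0$ for some $f\in\Gamma$.

**Definition 2.1.** An *obstruction* is a sequence of label pairs $I_1,\dots,I_t$, not necessarily distinct, with $3\le t\le k^2$, together with real numbers $s_a$ and $\delta_{ab}=\delta_{ba}$ ($a\neq b$). We require $\delta_{ac}\le\max(\delta_{ab},\delta_{bc})$ for distinct $a,b,c$. Writing $\omega_{ab}=s_a+s_b+\delta_{ab}$, we also require:

1. $(I_a,I_{a+1})$ is attractive and $\omega_{a,a+1}>0$, for all $a<t$;
2. $(I_1,I_t)$ is repulsive and $\omega_{1t}\ge0$;
3. $\omega_{ab}\le0$ whenever $a\ne b$ and $(I_a,I_b)$ is not free.

To read the definition, picture $t$ sites at distances $N^{\delta_{ab}}$, with $N^{s_a}$ points at site $a$. The total weight between two sites is $N^{\omega_{ab}}$. Conditions 1 and 2 describe a frustrated cycle with enough weight to matter. Condition 3 says that the costs which cannot be switched off stay bounded. Whether $\Gamma$ has an obstruction can be decided by solving finitely many linear programs.

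Below, $N$ is the input size. A QPTAS is a $(1+\varepsilon)$-approximation in time $2^{O_\varepsilon(\log^cN)}$, with $c$ independent of $\varepsilon$.

**Theorem 2.2.** *Let $\Gamma$ be any language as in Section 1.*

1. *If $\Gamma$ has no obstruction, then Metric Min-CSP$(\Gamma)$ has a deterministic $(1+\varepsilon)$-approximation in time $2^{(\log N/\varepsilon)^{O(1)}}$. The constant in the exponent depends only on $\Gamma$.*
2. *If $\Gamma$ has an obstruction, then Metric Min-CSP$(\Gamma)$ has no QPTAS, even a randomized one, unless SAT instances of size $m$ can be decided in randomized time $2^{m^\sigma}$ for every $\sigma>0$.*

The first part cannot be strengthened to a PTAS for all languages without an obstruction.

**Theorem 2.3.** *There are a language on six labels with no obstruction and a constant $\varepsilon>0$ such that, under the Exponential Time Hypothesis (ETH), a deterministic $(1+\varepsilon)$-approximation needs time $n^{\tilde\Omega(\log n)}$. This holds even for the uniform metric.*

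**Our Techniques** Dense problems are usually rounded independently, whereas cut problems are rounded with a shared threshold. We need both at once. We also cannot discard labels of tiny probability, because they may be what keeps a large sparse part of the instance at zero cost. The algorithm has three ingredients.

- We find a linear programming (LP) solution in which almost all pairs are exactly independent. Here "almost all" is measured at the scale of the rare labels. This replaces the conditioning step of Raghavendra and Tan [2012] and Avdiukhin et al. [2024], whose guarantee is additive.
- We orient and color label pairs according to the weight they carry in this solution. The underlying signed graph is modeled on that of Kolmogorov and Živný [2013], but it depends on the instance. The triangle inequality turns any inconsistency into an obstruction.
- We round with one shared threshold per color and with private coins. The analysis passes from the LP solution to the shared thresholds by repeated uncrossing. It uses the erasure-channel recursion from polar coding [Arıkan, 2009].

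## 3 Application to Specific Languages

The hardness statements in this section use the assumption of Theorem 2.2.

**Corollary 3.1.** *If no free block is attractive, then Metric Min-CSP$(\Gamma)$ has a QPTAS. This covers Min-2-SAT, Unique Games with $k$ labels, correlation clustering with $k$ clusters, fitting a fixed symmetric block model, and Weighted Metric Clustering, all with metric weights and arbitrary unary costs.*

*Proof.* In an obstruction, $(I_1,I_2)$ is both free and attractive. The first two examples have no free block. In the other three, every matrix of $\Gamma$ is constant on every free block. $\square$

For Weighted Metric Clustering itself, the scheme of Avdiukhin et al. [2024] is faster, since it runs in polynomial time.

**Corollary 3.2.** *Suppose $\Gamma$ is closed under permuting rows. Then there is a QPTAS if and only if no block is free or all $\Delta_f$ vanish.*

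*Proof.* Sufficiency follows from Corollary 3.1. If both conditions fail, then by permuting rows and columns we find a block $(I,J)$ that is free, attractive and repulsive. The sequence $I,J,I,J$ is an obstruction, with $s_a=0$, $\delta_{13}=\delta_{24}=0$, and all other $\delta_{ab}=1$. $\square$

**The exponents matter.** Let $m$ be odd. Take the labels $\mathbb Z_m\times\{0,1\}$, and call $\{a\}\times\{0,1\}$ *sort $a$*. For each $a$, take the two matrices that equal the zero matrix or the identity on (sort $a$)$\times$(sort $a+1$) and equal $1$ elsewhere. Add their transposes. This language expresses Min-Uncut on subgraphs of a blown-up $m$-cycle, where pairs from non-adjacent sorts pay their distance.

For $m=3$, one turn around the cycle with $\omega\equiv1$ is an obstruction. For $m\ge7$, conditions 1 and 2 force an odd closed walk on the cycle of sorts, and such a walk uses every edge. Hence there are two consecutive index pairs $ab$ and $ce$ with no free block between them. The four-point inequality for ultrametrics gives
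$$0<\omega_{ab}+\omega_{ce}\le\max(\omega_{ac}+\omega_{be},\ \omega_{ae}+\omega_{bc})\le0,$$
a contradiction. So the problem has no QPTAS for $m=3$, and it has one for odd $m\ge7$.

## 4 Local Distributions That Are Almost Everywhere Independent

Constants in $O(\cdot)$ depend only on $\Gamma$. We assume that $\varepsilon$ is below a small constant. We also assume $n\ge\varepsilon^{-2}$, since otherwise exhaustive search is fast enough.

**Normalization.** Guess $T\in[\mathrm{OPT},(1+\varepsilon)\mathrm{OPT}]$. If $\mathrm{OPT}=0$, take instead a quarter of the smallest positive value of any term of $(\star)$. Scale so that $T=1$.

Let $f_{\min}$ be the smallest positive entry in $\Gamma$; the case $\Gamma=\{0\}$ is trivial. Replace $g$ by $\min(g,3)$ and $d$ by $\min(d,3/f_{\min})$. No cost increases, and a labeling whose new cost is below $3$ has the same cost as before. Finally, add $\tau=n^{-3}$ to every $d_{uv}$, including $d_{uu}$.

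The triangle inequality still holds, $\tau\le d_{uv}\le O(1)$, and some labeling $x^*$ costs at most $1+\varepsilon$. It suffices to find a labeling of cost $1+O(\varepsilon)$.

**The relaxation.** An LP solution consists of a distribution $q_u$ on $[k]$ for every point and a coupling $\mu_{uv}$ of $q_u$ and $q_v$ for all $u\ne v$. We require $q_u(i)\ge\tau$. Its value is
$$\mathrm{LP}(q,\mu)=\sum_u\langle g_u,q_u\rangle+\sum_{u\ne v}d_{uv}\langle f_{uv},\mu_{uv}\rangle.$$
For $I=(i,i')$, define
$$m_u(I)=\min\big(q_u(i),q_u(i')\big),\qquad W_{IJ}=\sum_{u,v\in V}d_{uv}\,m_u(I)\,m_v(J),\qquad \Lambda_{uv}=\max_{i,j}\frac{\mu_{uv}(i,j)}{q_u(i)q_v(j)}.$$
Thus $m_u(I)$ measures how undecided $u$ is between the labels of $I$, and $W_{IJ}$ is the weight at stake in the block $(I,J)$.

**Theorem 4.1.** *Let $\Gamma$ be any language, and let $\gamma\le1/2$ satisfy $1/\gamma=(\log n/\varepsilon)^{O(1)}$. Given a normalized instance, in time $2^{(\log N/\varepsilon)^{O(1)}}$ one can find an LP solution $(q,\mu)$ and a set $\mathcal E$ of pairs with the following properties.*

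1. *$\mathrm{LP}(q,\mu)\le1+O(\varepsilon)$, and $\mu_{uv}=q_u\otimes q_v$ for $(u,v)\notin\mathcal E$.*
2. *$\sum_{(u,v)\in\mathcal E}d_{uv}\Lambda_{uv}m_u(I)m_v(J)\le\gamma W_{IJ}$ for all $I,J$.*
3. *$W_{IJ}=O(1)$ whenever $(I,J)$ is not free.*
4. *There are weights $w(u)>0$ with $\sum_uw(u)=O(1)$ such that $d_{uv}m_u(I)m_v(J)=O\big(W_{IJ}w(u)w(v)\big)$ for all $u,v,I,J$.*

The proof is in Appendix A.

## 5 Main Algorithm

Assume that $\Gamma$ has no obstruction. Put $R=\varepsilon^{-3}\log^2n$. Call a block *light* if $W_{IJ}<1/R$ and *heavy* if $W_{IJ}\ge R^\kappa$, where $\kappa$ is the constant from the next lemma. We apply Theorem 4.1 with $\gamma=\varepsilon R^{-\kappa}$. The four lemmas of this section are proved in Appendix B.

**Lemma 5.1 (Colors).** *There is a constant $\kappa=\kappa(\Gamma)$ for which one can compute a set of label pairs, called* arcs, *and a color for each arc, such that at most one of $I,\bar I$ is an arc and:*

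- *(A1) If $I,J$ are arcs of the same color and $(I,J)$ is not light, then $(I,J)$ is not repulsive.*
- *(A2) If $(I,J)$ is heavy and attractive, then either $I,J$ or $\bar I,\bar J$ are arcs of the same color.*

We add an unused color if there is none. Every color $C$ receives a shared threshold $\theta_C\in(0,1]$, and every point $u$ receives private coins $\xi_u$. An event is *simple* if it depends only on the private coins and on one coordinate of $\theta$.

A *cut of color $C$* of a set of labels is a partition $(L,H)$ of it into non-empty parts such that every pair in $L\times H$ is an arc of color $C$. At a point $u$, rank the labels by decreasing $q_u$, and let $U_s$ be the set of the first $s$ labels.

**Lemma 5.2 (Sampler).** *For every $u$ one can construct a label $X_u(\theta,\xi_u)$ with the following properties.*

- *(S1) For uniform $\theta$, the label $X_u$ has distribution $q_u$.*
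- *(S2) For every cut $(L,H)$ of color $C$ of some $U_s$, there is a number $z$ such that $X_u\in L$ implies $\theta_C\le z$, and $X_u\in H$ implies $\theta_C>z$.*
- *(S3) If increasing $\theta_C$ alone changes the label from $i$ to $i'$, then $(i,i')$ is an arc of color $C$.*
- *(S4) For every $s\geq 1$, the event $X_u\notin U_s$ is a union of at most $k$ simple events.*
- *(S5) There are at most $2k$ breakpoints in each coordinate such that, for any fixed coins, $X_u$ is constant on the cells of the resulting grid.*

Let $c(\theta)$ be the expected cost of the labeling $(X_u(\theta,\xi_u))_u$ over the coins.

> **Algorithm 1: QPTAS for languages without an obstruction**
>
> For each guess of $T$:
> 1. Normalize the instance and compute $q$ by Theorem 4.1.
> 2. Compute the arcs, the colors and the samplers $X_u$.
> 3. Take one $\theta$ from each cell of the grid formed by all breakpoints. For each, fix the coins by conditional expectations, obtaining a labeling of cost at most $c(\theta)$.
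>
> Return the cheapest labeling found.

In the analysis, we first let every pair use two threshold vectors. Suppose that for each pair $(u,v)$ and each color $C$ we have a coupling $\nu_C^{uv}$ of two uniform variables. Draw $(\theta_C,\theta'_C)\sim\nu_C^{uv}$ independently for all $C$, draw independent coins, and define
$$\mathrm{Val}=\sum_u\mathbb E\,g_u(X_u(\theta))+\sum_{u\ne v}d_{uv}\,\mathbb E\,f_{uv}\big(X_u(\theta),X_v(\theta')\big).\tag{1}$$

**Lemma 5.3 (Separating the colors).** *For every pair $(u,v)$, there are couplings $\nu^{uv}_C$ of density at most $\Lambda_{uv}$ such that*
$$\mathbb E\,f_{uv}\big(X_u(\theta),X_v(\theta')\big)\le\langle f_{uv},\mu_{uv}\rangle+O\Big(\Lambda_{uv}\sum_{(I,J)\text{ not heavy}}m_u(I)m_v(J)\Big).$$
*If $(u,v)\notin\mathcal E$, the error term can be dropped.*

**Lemma 5.4 (Sharing the thresholds).** *If every $\nu_C^{uv}$ has density at most $\Lambda_{uv}$, then $\min_\theta c(\theta)\le(\mathrm{Val}+O(\varepsilon))/(1-\varepsilon)$.*

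*Proof of Theorem 2.2.* Lemma 5.3 and items 1 and 2 of Theorem 4.1 give $\mathrm{Val}\le1+O(\varepsilon)+O(\gamma R^\kappa)=1+O(\varepsilon)$. By Lemma 5.4, Algorithm 1 finds a labeling of cost $1+O(\varepsilon)$. The grid has $n^{O(1)}$ cells, so step 1 dominates the running time. Rescaling $\varepsilon$ proves part 1. Part 2 is proved in Appendix C. $\square$

Theorem 2.3 is proved in Appendix D.

## 6 Conclusion

For binary constraints with metric weights and unary costs, a frustrated cycle that an ultrametric can realize is the only barrier to a QPTAS. It remains open which languages without an obstruction have a PTAS. It is also open how the criterion changes for constraints of higher arity, and when unary costs are forbidden.

## A Proof of Theorem 4.1

We maintain a polytope that contains the optimum, and we repeatedly cut off the point that maximizes a concave potential. As in the regularity lemma of Frieze and Kannan [1996], the potential bounds the number of rounds. Only polylogarithmically many of the cuts will require a guess.

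### A.1 The Potential

Let $\alpha=1/\log_2n$ and $\beta=1-(k+1)\alpha>0$. For $y\in[\tau,1]^k$ and $I=(i,i')$, put
$$h_I(y)=\frac{y_iy_{i'}}{y_i+y_{i'}},\qquad\varphi_I(y)=h_I(y)^{\beta}\prod_{l=1}^ky_l^{\alpha}.$$
Since $\tau^\alpha=1/8$, we have $\varphi_I(y)=\Theta(\min(y_i,y_{i'}))$. For marginals $p=(p_u)$ and $c\in V$, define
$$A_I(p)=\sum_u\varphi_I(p_u),\qquad S_{I,c}(p)=\sum_ud_{uc}\,\varphi_I(p_u),\qquad\Phi(p)=\sum_I\Big(\ln A_I-\alpha\ln\sum_{c\in V}S_{I,c}^{-1/\alpha}\Big).$$
Fix marginals $q$. With all quantities evaluated at $q$, let
$$\lambda_{I,c}=\frac{S_{I,c}^{-1/\alpha}}{\sum_{c'}S_{I,c'}^{-1/\alpha}},\qquad w(u)=\sum_I\varphi_I(q_u)\Big(\frac1{A_I}+\sum_c\lambda_{I,c}\frac{d_{uc}}{S_{I,c}}\Big).$$
Then $\sum_uw(u)=2k(k-1)$.

**Lemma A.1.** *The weights $w$ satisfy item 4 of Theorem 4.1.*

*Proof.* We route distances through centers, as de la Vega et al. [2003] and Avdiukhin et al. [2024] do. Draw $u$ with probability $\varphi_I(q_u)/A_I$, and independently draw $v$ with probability $\varphi_J(q_v)/A_J$. Let $D=\mathbb E\,d_{uv}$, so that $W_{IJ}=\Theta(A_IA_JD)$.

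Put $r_{I,c}=S_{I,c}/A_I=\mathbb E\,d_{uc}$. By averaging, $\min_cr_{I,c}\le D$. Call $c$ *good for $I$* if $r_{I,c}\le4D$. The other centers have total $\lambda_I$-weight at most $n\cdot4^{-1/\alpha}\le1/2$. The same holds for $J$.

If $c$ is good for $I$ and $c'$ is good for $J$, then $d_{cc'}\le r_{I,c}+D+r_{J,c'}\le9D$. Hence, for all $u$ and $v$,
$$d_{uv}\le d_{uc}+9D+d_{vc'}\le9D\Big(1+\frac{d_{uc}}{r_{I,c}}\Big)\Big(1+\frac{d_{vc'}}{r_{J,c'}}\Big).$$
Multiply by $\lambda_{I,c}\lambda_{J,c'}\varphi_I(q_u)\varphi_J(q_v)$ and sum over good $c,c'$. This gives $d_{uv}\varphi_I(q_u)\varphi_J(q_v)\le36A_IA_JD\,w(u)w(v)$. $\square$

For other marginals $p$, write $\rho_u(l)=p_u(l)/q_u(l)$ and
$$\mathcal H(p)=\sum_uw(u)\max_l\big(\sqrt{\rho_u(l)}-1\big)^2.$$

**Lemma A.2.** *Let $\partial=\langle\nabla\Phi(q),p-q\rangle$. Then*
$$\partial\ge\alpha\sum_uw(u)\sum_l\rho_u(l)-O(1)\qquad\text{and}\qquad\Phi(p)\le\Phi(q)+\partial-\alpha\mathcal H(p).$$
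*In particular, $\Phi$ is concave.*

*Proof.* Fix $u$ and $I$. The function $h_I$ is concave and homogeneous of degree one. Therefore $z=\langle\nabla h_I(q_u),p_u\rangle/h_I(q_u)$ is at least $h_I(p_u)/h_I(q_u)$. The linearization of $\varphi_I$ at $q_u$, evaluated at $p_u$, equals
$$L=\varphi_I(q_u)\Big(\beta z+\alpha\sum_l\rho_u(l)+\alpha\Big)\ge\alpha\,\varphi_I(q_u)\sum_l\rho_u(l).$$
Also $\varphi_I(p_u)\le\varphi_I(q_u)\,z^\beta\prod_l\rho_u(l)^\alpha\cdot1^\alpha$, and the exponents sum to one. For any one $l$, replace the two bases $\rho_u(l)$ and $1$ by two copies of $\sqrt{\rho_u(l)}$. The weighted AM–GM inequality then gives
$$\varphi_I(p_u)\le L-\alpha\,\varphi_I(q_u)\big(\sqrt{\rho_u(l)}-1\big)^2.$$

Let $F$ be one of the functions $A_I$ or $S_{I,c}$. Sum the two displayed inequalities over $u$ with the coefficients of $F$, divide by $F(q)$, and use $\ln F(p)-\ln F(q)\le F(p)/F(q)-1$. This proves both claims for $\ln F$, with $w(u)$ replaced by the share of $u$ in $F(q)$.

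Finally, $\Phi$ is a concave function of the numbers $\ln F$, with partial derivatives $1$ and $\lambda_{I,c}$. Summing with these coefficients proves the lemma. $\square$

Let $P_0$ be the polytope of LP solutions of value at most $1+2\varepsilon$. It contains the point $z^*=(p^*,\mu^*)$ given by
$$p^*_u(l)=\tau+(1-k\tau)\mathbb 1\{x_u^*=l\},\qquad\mu^*_{uv}=p_u^*\otimes p_v^*.$$
For $z=(p,\mu)\in P_0$ we have $\|z\|_2\le n$. Put $\Psi(z)=\Phi(p)-\|z\|_2^2/n^2$. Then $|\Psi|=O(\log n)$ on $P_0$.

Let $\zeta$ be a sufficiently small inverse polynomial in $n$. A *center* of a polytope $P\subseteq P_0$ is a point $z\in P$ with $\langle\nabla\Psi(z),z'-z\rangle\le\zeta$ for all $z'\in P$. The Hessian of $\Psi$ is polynomially bounded on $P_0$, so the Frank–Wolfe algorithm finds a center in polynomial time [Jaggi, 2013]. If $z=(q,\mu)$ is a center and $z'=(p,\mu')\in P$, then Lemma A.2 gives
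$$\sum_uw(u)\sum_l\rho_u(l)=O(1/\alpha),\tag{2}$$
$$\Psi(z')\le\Psi(z)+\zeta-\alpha\mathcal H(p)-\|z'-z\|_2^2/n^2.\tag{3}$$

### A.2 Finding a Regular Solution

Given $q$, put two points in the same *class* if the values $\lfloor\log_{1+\varepsilon}q_u(l)\rfloor$ agree for all $l$. There are at most $K=O(\log n/\varepsilon)^k$ classes. For a class $B$, let $m_B(I)=\min_{u\in B}m_u(I)$.

A *bundle* $E=(B,B',f)$ is the set of pairs $(u,v)\in B\times B'$ with $u\ne v$ and $f_{uv}=f$. Define
$$d(E)=\sum_{(u,v)\in E}d_{uv},\qquad\mathrm{disc}_E(\mu)=\max_{i,j}\Big|\sum_{(u,v)\in E}d_{uv}\Big(\frac{\mu_{uv}(i,j)}{q_u(i)q_v(j)}-1\Big)\Big|.$$
We say that $\mu$ is *$\eta$-regular for $q$* if
$$m_B(I)\,m_{B'}(J)\,\mathrm{disc}_E(\mu)\le\eta W_{IJ}\quad\text{for all }E,I,J.$$
For fixed $q$, these are linear constraints on $\mu$. Take $\eta$ to be a small constant times $\varepsilon\gamma/K^2$.

**Lemma A.3.** *In time $n^{O(\log^5n/\eta^2)}\,\mathrm{poly}(N)$ one can find $(q,\mu)\in P_0$ such that $\mu$ is $2\eta$-regular for $q$.*

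*Proof.* We first describe a procedure that knows $z^*$. It starts from $P=P_0$ and maintains $z^*\in P$. In each round it computes a center $(q,\mu)$ and stops if $\mu$ is $2\eta$-regular for $q$. Otherwise there are two cases.

*Case 1: $\mu^*$ is $\eta$-regular for $q$.* Add the constraints of $\eta$-regularity for this fixed $q$ to $P$. The current center violates one of them by an inverse polynomial amount, and their coefficients are polynomially bounded. So the next center is at distance at least $n^{-O(1)}$. By (3), $\Psi$ drops by at least $n^{-O(1)}$.

*Case 2: $\mu^*$ is not $\eta$-regular for $q$.* Let $E,I,J,i,j$ witness this. Put $a_{uv}=d_{uv}m_B(I)m_{B'}(J)/W_{IJ}$ on $E$, and $a_{uv}=0$ elsewhere. By Lemma A.1, $a_{uv}=O(w(u)w(v))$. With $\rho=p^*/q$, we have
$$\Big|\sum_{u,v}a_{uv}\big(\rho_u(i)\rho_v(j)-1\big)\Big|>\eta.$$
The sum equals
$$\sum_vw(v)\rho_v(j)\Big[\sum_u\frac{a_{uv}}{w(v)}\big(\rho_u(i)-1\big)\Big]+\sum_uw(u)\Big[\sum_v\frac{a_{uv}}{w(u)}\big(\rho_v(j)-1\big)\Big].$$
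By (2), the coefficients in front of the brackets sum to $O(1/\alpha)$. So some bracket has absolute value at least $\eta'$, where $\eta'$ is a fixed number of order $\alpha\eta$.

Regard that bracket as an affine function of the marginals, choose its sign so that it is positive at $p^*$, and add the constraint that it is at least $\eta'$. Its coefficients are $O(w)$. So the marginals $p$ of the next center satisfy $\eta'\le O(1)\sum_uw(u)|\rho_u(l)-1|$ for some $l$, where now $\rho=p/q$. By Cauchy–Schwarz and (2),
$$\eta'^2\le O(1)\,\mathcal H(p)\sum_uw(u)\big(\sqrt{\rho_u(l)}+1\big)^2=O(\mathcal H(p)/\alpha).$$
By (3), $\Psi$ drops by $\Omega(\alpha^4\eta^2)$.

Thus there are $n^{O(1)}$ rounds, and $O(\log^5n/\eta^2)$ of them fall under Case 2. The cut in Case 1 does not depend on $z^*$. The cut in Case 2, together with the number of its round, is described by $O(\log n)$ bits.

The algorithm tries all lists of such descriptions. It abandons a run when $P$ becomes empty or the bound on rounds is exceeded. Every run that stops returns a valid answer. All margins above are inverse polynomial, so the cuts can be slightly relaxed and stored with $O(\log n)$ bits per coefficient. $\square$

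*Proof of Theorem 4.1.* Take $(q,\mu)$ from Lemma A.3. Let $\mathcal E$ be the union of the bundles with $\mathrm{disc}_E(\mu)>\varepsilon d(E)$. On every other bundle, replace $\mu_{uv}$ by $q_u\otimes q_v$.

*Item 1.* Probabilities within a class agree up to a factor $1+\varepsilon$. So on a replaced bundle, for all $i,j$,
$$\sum_Ed_{uv}\mu_{uv}(i,j)\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\sum_Ed_{uv}q_u(i)q_v(j).$$
All pairs of a bundle carry the same non-negative matrix. Hence the value grows by a factor of at most $1+O(\varepsilon)$.

*Item 2.* For a bundle $E\subseteq\mathcal E$,
$$\sum_Ed_{uv}\Lambda_{uv}\le k^2\big(d(E)+\mathrm{disc}_E(\mu)\big)=O(\mathrm{disc}_E(\mu)/\varepsilon).$$
By regularity, $E$ contributes $O(\eta W_{IJ}/\varepsilon)$ to the sum in item 2. There are $O(K^2)$ bundles, so the total is at most $\gamma W_{IJ}$.

*Item 3.* If $(I,J)$ is not free, then $\langle f,q_u\otimes q_v\rangle\ge f_{\min}m_u(I)m_v(J)$ for every $f\in\Gamma$. Split $W_{IJ}$ into the diagonal, the pairs in $\mathcal E$, and the remaining pairs. This gives $W_{IJ}\le n\tau+\gamma W_{IJ}+O(1)$.

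*Item 4* is Lemma A.1. $\square$

## B Analysis of the Rounding

### B.1 Proof of Lemma 5.1

We claim that for a large enough $\kappa=\kappa(\Gamma)$, there is no sequence $I_1,\dots,I_t$ with $3\le t\le k^2$ in which all consecutive blocks are heavy and attractive, while $(I_1,I_t)$ is repulsive and not light.

Suppose there is one. Let $M_I=\sum_um_u(I)$ and $D_{IJ}=W_{IJ}/(M_IM_J)$. The numbers $D_{IJ}$ are average distances, so they satisfy the triangle inequality. Put $s_a=\log_RM_{I_a}$ and $\delta_{ab}=\log_RD_{I_aI_b}$. Since $R$ exceeds both $2$ and the constant in item 3 of Theorem 4.1,
$$\delta_{ac}\le\max(\delta_{ab},\delta_{bc})+1,\qquad\omega_{a,a+1}\ge\kappa,\qquad\omega_{1t}\ge-1,\qquad\omega_{ab}\le1\ \text{ if }(I_a,I_b)\text{ is not free}.$$
Fix the sequence and choose one term in each maximum. The inequalities then define a polyhedron in the variables $(s,\delta,\kappa)$. There are finitely many such polyhedra, and they depend only on $\Gamma$.

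If $\kappa$ were unbounded above on one of them, that polyhedron would have a recession direction with $\kappa>0$. This direction satisfies the same inequalities with the constants $\pm1$ replaced by $0$, so it is an obstruction. This proves the claim.

Now form a graph on label pairs, with loops allowed, by joining $I$ and $J$ when $(I,J)$ is heavy and attractive. Consider a component that has an edge. Any $I,J$ in it are joined by a walk with between $3$ and $k^2$ vertices, since a short walk can be padded by going back and forth. By the claim, $(I,J)$ is light or is not repulsive.

Such a component cannot contain both $I$ and $\bar I$. Indeed, if $J$ is a neighbor of $I$, then $(\bar I,J)$ is heavy and repulsive.

Reversal is an automorphism of the graph. So the components that have edges come in disjoint mirror pairs. Choose one component from each mirror pair, declare its vertices to be arcs, and give them a new color. Properties (A1) and (A2) follow. $\square$

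### B.2 Proof of Lemma 5.2

**Claim B.1.** *The cuts of any set of labels are nested and have the same color.*

*Proof.* Let $(L,H)$ and $(L',H')$ be cuts. If $i\in L\cap H'$ and $i'\in H\cap L'$, then both $(i,i')$ and $(i',i)$ are arcs, which is impossible. So we may assume $H'\subseteq H$. A pair in $L\times H'$ then has the colors of both cuts. $\square$

Rename the labels by rank. By induction on $r$, we construct a sampler $X$ for every positive distribution $q$ on $[r]$. It satisfies (S1)–(S5) with $U_s=[s]$ and with $r$ in place of $k$. The case $r=1$ is trivial.

Let $r\ge2$. The cuts of $[r]$ split it into linearly ordered atoms. Let $K$ be the atom containing $r$, and let $C$ be the color of the cuts, if there are any.

*Case 1: $E=K\setminus\{r\}$ is non-empty.* Move the mass of $r$ to $E$, in proportion to the existing masses. Let $X'$ be the sampler for the resulting distribution on $[r-1]$. Toss a new private coin that shows heads with probability $q(r)/q(K)$. Put $X=r$ if $X'\in E$ and the coin shows heads, and $X=X'$ otherwise.

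Properties (S1) and (S5) are immediate. For (S2) with $s<r$, note that $X\in[s]$ implies $X=X'$. For $s=r$, a cut of $[r]$ restricts to a cut of $[r-1]$, and $X$ and $X'$ are on the same side of it.

For (S3), the only new situation is that $X'$ moves along an arc with exactly one end in $E$. That arc crosses a cut of $[r]$. Replacing its end in $E$ by $r$ therefore gives an arc of the same color.

For (S4) with $s<r$, we have $\{X>s\}=\{X'>s\}\cup\{X=r\}$. By (S2) for $X'$, the event $X'\in E$ depends only on $\theta_C$. So the event $X=r$ is simple.

*Case 2: $K=\{r\}$.* Let $L$ and $H$ be the unions of the atoms below and above $K$. One of them may be empty. Put $a=q(L)$ and $b=a+q(r)$. Let $X'$ be the sampler for $q$ conditioned on $[r-1]$.

Put $X=r$ if $\theta_C\in(a,b]$. Otherwise, delete $(a,b]$ from the range of $\theta_C$, rescale the rest to $(0,1]$, and apply $X'$. Properties (S1) and (S5) are again immediate.

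If $L$ and $H$ are both non-empty, they form a cut of $[r-1]$. By (S1) and (S2) for $X'$, its threshold is $a/(1-q(r))$. So in all cases,
$$X\in L\iff\theta_C\le a,\qquad X\in H\iff\theta_C>b.$$
This proves (S2) for the cuts adjacent to $K$, and (S3) for changes that involve $r$.

The rescaling is increasing, so all other changes, and all cuts of smaller prefixes, are handled by induction. Any remaining cut of $[r]$ restricts to a cut of $[r-1]$. Its threshold pulls back to a point below $a$ if $r$ is on its upper side, and to a point above $b$ otherwise. This completes (S2).

For (S4), take the event $\theta_C\in(a,b]$ together with the simple events for $X'$. Those that depend on $\theta_C$ are pulled back through the rescaling, and the others are kept unchanged. $\square$

For a label pair $I$, let $N_u(I)$ be the event that the rank of $X_u$ is at least the larger rank of the two labels of $I$. By (S1) and (S4),
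$$N_u(I)\text{ is a union of at most }k\text{ simple events, each of probability at most }k\,m_u(I).\tag{4}$$

### B.3 Proof of Lemma 5.3

For $(u,v)\notin\mathcal E$, use independent thresholds. Now consider a general pair, and write $f=f_{uv}$ and $\Lambda=\Lambda_{uv}$.

Start from the base distribution, in which $\theta,\theta'$ are uniform and $\theta,\xi_u,\theta',\xi_v$ are independent. Reweight it by the density $\mu_{uv}(X_u,X_v)/(q_u(X_u)q_v(X_v))$, and call the result $\nu$. The density is at most $\Lambda$. Under $\nu$, the labels have distribution $\mu_{uv}$, and each of $(\theta,\xi_u)$ and $(\theta',\xi_v)$ keeps its base distribution. Let $\nu_C$ be the marginal of $\nu$ on $(\theta_C,\theta'_C)$.

Let $i_1$ and $j_1$ be the top-ranked labels of $u$ and $v$, and put
$$f^\circ(i,j)=f(i,j)-f(i,j_1)-f(i_1,j)+f(i_1,j_1).$$
The expectation of $f-f^\circ$ depends only on the marginals. So it suffices to compare expectations of $f^\circ$.

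Let $U_r$ and $U'_s$ denote the prefixes at $u$ and $v$. Call the rectangle $U_r\times U'_s$ *heavy* if all blocks inside it are heavy. This holds vacuously if $r=1$ or $s=1$.

**Claim B.2.** *For every heavy rectangle, there are a color $C$ and a function $F$ such that $f^\circ(X_u,X_v)=F(\theta_C,\theta'_C)$ whenever the two labels lie in the rectangle.*

*Proof.* We may assume that $f^\circ$ is not zero on the rectangle. Consider a column $\psi=f^\circ(\cdot,j)$ that is not constant on $U_r$, and let $J=(j_1,j)$. We have $\psi(i')-\psi(i)=\Delta_f((i,i'),J)$. By (A2), either $J$ or $\bar J$ is an arc, say of color $C$.

In the first case, (A2) shows that every pair along which $\psi$ decreases is an arc of color $C$. In the second case, the same holds for every pair along which $\psi$ increases. So thresholding $\psi$ gives cuts of $U_r$ of color $C$.

Thus every column lies in the span of the constants and the indicators of cuts of $U_r$. By symmetry, every row lies in the corresponding span for $U'_s$. Hence $f^\circ$ lies in the tensor product of the two spans.

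Take a non-zero entry $f^\circ(i,j)$. Its column gives a cut of $U_r$, and its row gives a cut of $U'_s$ that separates $j_1$ from $j$. Both have the color of the arc between $j_1$ and $j$. By Claim B.1, all cuts of both prefixes have this color. Now apply (S2). $\square$

Identify the colors with $\mathbb Z_b$, where $b=O(1)$. Draw independent samples $Z^0,\dots,Z^{b-1}$ from $\nu$. Form hybrids $Y^0,\dots,Y^{b-1}$, where $Y^a$ takes $(\theta_C,\theta'_C)$ from $Z^{a+C}$ and uses fresh coins. Each hybrid has the distribution used in (1). For every color $C$, the values $(\theta_C,\theta_C')$ in the hybrids are a permutation of those in the samples.

Let $r$ and $s$ be the largest ranks that occur at $u$ and at $v$ among these $2b$ outcomes. If $U_r\times U'_s$ is heavy, Claim B.2 gives $\sum_af^\circ(Y^a)=\sum_af^\circ(Z^a)$.

Otherwise the rectangle contains a block $(I,J)$ that is not heavy. Then $N_u(I)$ occurs in some outcome and $N_v(J)$ occurs in some outcome. Split both into simple events by (4). A simple event reads only one of the samples $Z^a$, and possibly fresh coins. So the variables read by the two events have joint density at most $\Lambda$ with respect to the base distribution. Both events therefore occur with probability at most $\Lambda k^2m_u(I)m_v(J)$.

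A union bound and $|f^\circ|=O(1)$ finish the proof. $\square$

### B.4 Proof of Lemma 5.4

**The process.** We maintain a distribution $\pi_C$ for every color, initially uniform. We also maintain couplings $\nu_C^{uv}$ of $\pi_C$ with itself. Define $\mathrm{Val}$ by (1) using the current distributions. It is always non-negative.

A *step on color $C$* tosses one fair coin. On heads, it replaces $\pi_C$ and every $\nu_C^{uv}$ by the distribution of the coordinatewise maximum of two independent samples. On tails, it uses the minimum. We make a large constant times $\log n$ steps on each color, in a fixed order, for a total of $S=O(\log n)$ steps.

The two possible new distributions $\pi_C$ average to the old one. So every expectation that involves a single point is a martingale.

**One step.** Fix $(u,v)$. Draw $(a,a')$ and $(b,b')$ independently from $\nu_C^{uv}$, and draw all other coordinates and coins once. Let $F$ denote $f_{uv}(X_u,X_v)$ as a function of $(\theta_C,\theta'_C)$. The expected change of $\mathbb Ef_{uv}$ is half the expectation of
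$$F(a\vee b,a'\vee b')+F(a\wedge b,a'\wedge b')-F(a,a')-F(b,b').$$
By (S3), this expression is either zero or equal to $\Delta_{f_{uv}}(I,J)$ for two arcs $I,J$ of color $C$. By (A1), it can be positive only if $(I,J)$ is light. In that case $N_u(I)$ occurs at $a$ or $b$, and $N_v(J)$ occurs at $a'$ or $b'$.

To bound the probability of this, assign each simple event in (4) to the color that it reads, choosing arbitrarily if it reads none. Let $G_{u,I,C}(z)$ be the sum, over the events assigned to $C$, of their probabilities given $\theta_C=z$. Define
$$t_u(I)=\sum_C\int G_{u,I,C}\,d\pi_C,\qquad b_{uv}(I,J)=\sum_C\int G_{u,I,C}(z)\,G_{v,J,C}(z')\,d\nu_C^{uv}(z,z'),$$
$$\Pi=\sum_{(I,J)\text{ light}}\ \sum_{u\ne v}d_{uv}\,t_u(I)t_v(J),\qquad B=\sum_{(I,J)\text{ light}}\ \sum_{u\ne v}d_{uv}\,b_{uv}(I,J).$$
A simple event at $u$ and a simple event at $v$ either read the two halves of the same draw or are independent. Hence, given the current state,
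$$\mathbb E[\text{change of }\mathrm{Val}]\le O(B+\Pi).\tag{5}$$
For non-negative functions $G,G'$ we have
$$G(a\vee b)G'(a'\vee b')+G(a\wedge b)G'(a'\wedge b')\le\big(G(a)+G(b)\big)\big(G'(a')+G'(b')\big).$$
Taking half the expectation gives
$$\mathbb E[\text{change of }B]\le\Pi.\tag{6}$$

**Stopping.** Initially, $t_u(I)=O(m_u(I))$ and $b_{uv}(I,J)=O(\Lambda_{uv}m_u(I)m_v(J))$. Since $\Lambda_{uv}=1$ outside $\mathcal E$, item 2 of Theorem 4.1 shows that initially $B=O(1/R)$.

The quantity
$$Z=\sum_I\sum_uw(u)\,\frac{t_u(I)}{m_u(I)}$$
is a non-negative martingale with initial value $Z_0=O(1)$. By item 4 of Theorem 4.1, $\Pi=O(Z^2/R)$ at all times. Let $\mathcal G$ be the event that $Z$ never exceeds $Z_0/\varepsilon$. By the maximal inequality, $\Pr[\mathcal G]\ge1-\varepsilon$.

Consider the process stopped when $Z$ first exceeds this bound. Before it stops, $\Pi=O(1/(\varepsilon^2R))$. By (6), the stopped process has $\mathbb EB=O(S/(\varepsilon^2R))$ at all times. By (5), its expected value of $\mathrm{Val}$ grows by $O(S^2/(\varepsilon^2R))=O(\varepsilon)$ in total. Since $\mathrm{Val}\ge0$, the unstopped process satisfies
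$$\mathbb E\big[\mathrm{Val}_{\rm final}\cdot\mathbb 1_{\mathcal G}\big]\le\mathrm{Val}_{\rm initial}+O(\varepsilon).\tag{7}$$

**The end of the process.** Fix a breakpoint $z$ of color $C$, and let $x=\pi_C((0,z])$. A step on $C$ replaces $x$ by $x^2$ or by $1-(1-x)^2$. In expectation, this multiplies $\sqrt{x(1-x)}$ by
$$\tfrac12\Big(\sqrt{x(1+x)}+\sqrt{(1-x)(2-x)}\Big)\le\tfrac{\sqrt3}2,$$
where we used Cauchy–Schwarz. So at the end, $\mathbb E\min(x,1-x)\le n^{-3}$.

Under any coupling of $\pi_C$ with itself, $z$ separates the two coordinates with probability at most $2\min(x,1-x)$. By (S5), replacing $\theta'$ by $\theta$ in (1) therefore changes the final value by $O(1/n)$ in expected absolute value.

Now draw $\theta$ from the product of the final distributions $\pi_C$. By (7), $\mathbb E[c(\theta)\mathbb 1_{\mathcal G}]\le\mathrm{Val}_{\rm initial}+O(\varepsilon)$. The left side is at least $(1-\varepsilon)\min_\theta c(\theta)$. $\square$

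## C Hardness from an Obstruction

We use the quasi-random PCP of Khot [2006], in the following form.

**Theorem C.1 (Khot).** *For every $\sigma>0$, there are arbitrarily large constants $h$ and a randomized reduction, running in time $2^{O(m^\sigma)}$, that maps a SAT instance of size $m$ to a set $P$ and a list $\mathcal Q$ of $h$-tuples from $P$. Every coordinate of a random $Q\in\mathcal Q$ is uniform in $P$. Moreover:*

- *If the instance is satisfiable, some $S\subseteq P$ of size $|P|/2$ has $\Pr[Q\subseteq S]\ge(1-O(1/h))\,2^{1-h}$.*
- *Otherwise, every $S$ of size $|P|/2$ has $\Pr[Q\subseteq S]\le2^{-h}+2^{-20h}$.*

Take $h$ large enough that these bounds can be replaced by $\frac32 2^{-h}$ and $\frac982^{-h}$. In this appendix, constants may depend on $h$. Fix an obstruction $I_1,\dots,I_t$.

**A quadratic program.** Take variables $x_i^a\in[0,1]$ for $a\in[t]$ and $i\in P$, and $y_Q\in[0,1]$ for $Q\in\mathcal Q$. Let $\bar x^a=\mathbb E_ix_i^a$ and $\lambda=2h^22^h$. Define
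$$G=-\mathbb E_Q\Big[y_Q\Big(\sum_{i\in Q}x_i^1-h+1\Big)\Big]+\lambda\sum_{a<t}\mathbb E_i\big[x_i^a+x_i^{a+1}-2x_i^ax_i^{a+1}\big]+\lambda\big(\bar x^1-\tfrac12\big)\big(\bar x^t-\tfrac12\big).$$
This polynomial is multilinear, so it attains its minimum at a Boolean point.

In the satisfiable case, take $x^a=\mathbb 1_S$ and $y_Q=\mathbb 1\{Q\subseteq S\}$. This gives $G\le-\frac322^{-h}$.

In the unsatisfiable case, fix a Boolean point. Let $S=\{i:x_i^1=1\}$, $z=\bar x^1-\frac12$, and $e=\mathbb E_i|x_i^1-x_i^t|$. The first term of $G$ is at least $-\Pr[Q\subseteq S]\ge-\frac982^{-h}-h|z|$. The second is at least $\lambda e$, and the third is at least $\lambda z^2-\lambda e$. Hence
$$G\ge-\tfrac982^{-h}-\frac{h^2}{4\lambda}=-\tfrac542^{-h}.$$

**Adjusting the exponents.** We may take $s$ and $\delta$ to be rational. Decrease $s_a$ slightly for all $1<a<t$, and then scale all exponents. In this way we make them integers with $\omega_{a,a+1}\ge3$ and $\omega_{1t}\ge0$, and with $\omega_{ab}\le-1$ for every non-free pair of indices other than $\{1,t\}$.

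Now add a constant to every $s_a$, and subtract twice that constant from every $\delta_{ab}$. This leaves $\omega$ unchanged, and lets us assume $s_a\ge2\max\omega+7$ for all $a$.

**The instance.** In this construction, let $N=2|P||\mathcal Q|$, which we may assume is large. Site $a$ holds $N^{s_a}$ points, divided evenly into one cluster for each variable $x_i^a$. Site $2$ holds another $N^{s_2}$ points, divided evenly into one cluster for each $y_Q$. Distances are $N^{\delta_{ab}}$ between sites and $0$ within a site.

Unary costs restrict the points of site $a$ to the two labels of $I_a$. We read these labels, in order, as $0$ and $1$. The value of a variable is the average over its cluster.

The quadratic terms of $G$ have negative coefficients between consecutive sites. They have coefficient $\lambda/|P|^2$ between all clusters of sites $1$ and $t$. For each of these $t$ pairs of sites, fix a matrix $f\in\Gamma$ whose value $\Delta$ on the corresponding block has the same sign. Let $\Delta_0>0$ be this value for sites $1$ and $t$, and put $c=2\Delta_0/\lambda$.

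Consider a term $\beta zz'$ of $G$, with clusters $K$ and $K'$ at sites $a$ and $b$. Give each pair in $K\times K'$ the matrix $f$, independently with the probability $p$ determined by
$$2p\,|K||K'|N^{\delta_{ab}}\Delta=c\beta.$$
Give the remaining pairs in $K\times K'$ a matrix that vanishes on the block. This is possible in both cases:

- Between consecutive sites, $p=O(N^{2-\omega_{ab}})\le1$, and the block is free.
- Between sites $1$ and $t$, $p=N^{-\omega_{1t}}$. So either $p=1$ or the block is free.

Every other pair of points receives a matrix that vanishes on its block if there is one, and an arbitrary matrix otherwise. These pairs cost $O(1/N)$ in total.

**Analysis.** By Hoeffding's inequality and a union bound, the following holds with high probability. For every term and all $A\subseteq K$ and $A'\subseteq K'$, the number of pairs in $A\times A'$ that receive $f$ is
$$p|A||A'|\pm\sqrt{|K||K'|(|K|+|K'|)}.$$
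Every cluster has at least $N^{2\max\omega+6}$ points. So the error term, multiplied by $N^{\delta_{ab}}$, is $O(N^{-3})$. There are $O(N^2)$ terms.

On its block, $f$ equals $\Delta zz'$ plus an affine function. So for every labeling that respects the lists, the pair costs sum to $cG+\ell\pm o(1)$, where $\ell$ is a known affine function of the variables. The absolute values of the coefficients of $G$ sum to $O(1)$, and hence so do those of $\ell$.

Cancel each linear term $bz$ of $\ell$ by adding the cost $b(1-z)$ if $b>0$, or $|b|z$ if $b<0$. Spread this cost evenly over the cluster as unary costs. Then
$$\mathrm{OPT}=c\cdot\min G+c_0\pm o(1)$$
for a known number $c_0=O(1)$.

The two cases differ by a positive constant, and $\mathrm{OPT}=O(1)$. So a $(1+\varepsilon)$-approximation distinguishes them for some $\varepsilon=\varepsilon(\Gamma,\sigma)>0$. The instance has size $2^{O(m^\sigma)}$. A QPTAS with exponent $c'$ would therefore decide SAT in randomized time $2^{O(m^{c'\sigma})}$. Since $\sigma$ is arbitrary, this proves part 2 of Theorem 2.2. $\square$

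## D Proof of Theorem 2.3

**The language.** There are two sorts of labels, $A=\{0,*,1\}$ and $B=\{0',*',1'\}$. Each matrix is specified on one product of sorts and equals $1$ everywhere else. We take the following matrices and their transposes:

- on $A\times A$, the zero matrix and the *chain matrix*, whose only non-zero entry is a $1$ at $(0,1)$;
- the same two matrices on $B\times B$;
- on $A\times B$, for $c\in\{1,2\}$, the matrix whose only non-zero entry is $c$ at $(*,*')$.

This language has no obstruction. Every free block lies within a product of sorts. The free blocks in $A\times B$ avoid $(*,*')$, so all matrices are constant on them. Hence all label pairs of an obstruction would lie in a single sort.

Within a sort, every matrix is submodular for the order $0<*<1$. So an attractive block joins two increasing pairs or two decreasing pairs, while a repulsive block joins one of each. Conditions 1 and 2 of Definition 2.1 cannot both hold.

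**The reduction.** In a *free game*, two players receive independent uniform questions from sets $X$ and $Y$, and a predicate accepts or rejects their answers. Under ETH, there is a constant additive error within which estimating the value of such a game takes time $n^{\tilde\Omega(\log n)}$ [Aaronson, Impagliazzo, and Moshkovitz, 2014, Theorem 6 and Corollary 8].

Use the uniform metric, and let $M=3|X||Y|$. For each question in $X$, with answers $1,\dots,a$, create a chain
$$Z_0,\ u_1,\ Z_1,\ \dots,\ u_a,\ Z_a.$$
Each $u_l$ is one point with list $A$. Each $Z_l$ is a set of $M$ points with list $\{0,1\}$. Pin $Z_0$ to $0$ and $Z_a$ to $1$. Put the chain matrix from every point to every point in the next member of its chain. Put the zero matrix of sort $A$ on all other pairs of this sort. Do the same for $Y$ with sort $B$.

A pair of answer points of different sorts receives $c=1$ if the predicate accepts the two answers, and $c=2$ otherwise. All other pairs of different sorts receive $c=1$. They never pay, because one of their points cannot take a star.

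Suppose a chain contains no star. Then $u_1=1$, or $u_a=0$, or $u_l=0$ and $u_{l+1}=1$ for some $l$. In each case, every point of some $Z_l$ lies in a violated pair, so the cost is at least $2M$.

If every chain contains a star, pick one star per chain to obtain a strategy. The labeling then costs at least $2|X||Y|(2-v)$, where $v$ is the value of this strategy. Conversely, every strategy attains this cost: put a star on the chosen answer, zeros before it and ones after it.

Since $4|X||Y|<2M$, we conclude that $\mathrm{OPT}=2|X||Y|(2-\mathrm{val})$, where $\mathrm{val}$ is the value of the game. A $(1+\varepsilon)$-approximation therefore estimates $\mathrm{val}$ within $2\varepsilon$. The instance has polynomial size, which proves the theorem. $\square$
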